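# Trading Size for Max Rank in Monotone Tensor Networks: The 4/3 Threshold for Counting with OR and XOR Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Model counters based on tensor networks are limited by the max rank of their contraction trees. The Factor-Tree method of Dudek, Dueñas-Osorio, and Vardi turns a formula of incidence treewidth $w$ into a network that can be contracted with max rank at most $\lceil 4(w+1)/3\rceil$.

In this work, we prove that for formulas with OR and XOR clauses the constant $4/3$ is optimal among all monotone networks of polynomial size. Such networks have no negative coefficients and treat the weights as inputs, but they may have any structure and may read each weight many times. We also determine the price of a smaller max rank $r$. For fixed $w\ge 20$ and $5w/4\le r\le 4w/3$, formulas of length $n$ need $n^{2w-3r/2\pm O(\log w)}$ tensors in the worst case. For formulas with only OR clauses and large $w$, we show that monotone networks of max rank $1.056w$ need $n^{\Omega(w)}$ tensors.

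**Keywords:** Weighted Model Counting, Tensor Network Contraction, Tree Decomposition, Monotone Lower Bounds

## 1. Introduction

Weighted model counting asks for the total weight of the solutions of a Boolean formula. One way to compute it is to encode the formula as a *tensor network* and contract the tensors two at a time, in the order given by a *contraction tree*. The memory used is governed by the largest tensor that appears. When all indices are Boolean, this tensor has $2^r$ entries, where $r$ is the *max rank* of the tree.

Dudek, Dueñas-Osorio, and Vardi [1] showed that it pays to rewrite the network before contracting it. Their **Factor-Tree** method (**FT**) splits each tensor into a tree of small tensors, following a tree decomposition of the incidence graph. From a decomposition of width $w$ it obtains max rank at most $\lceil 4(w+1)/3\rceil$ [1, Theorem 6]. They note that the method also applies to formulas that mix OR clauses with XOR clauses. Dudek and Vardi [2] later obtained the same constant for branch decompositions.

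Dynamic programming on the same decomposition needs tables of only $2^{w+1}$ entries [3]. This raises the question of whether a more inventive rewriting can remove the factor $4/3$. A rewriting could factor many tensors jointly, use other index domains, split into cases, or recompute parts of the network.

Our main contribution is a proof that, for formulas with OR and XOR clauses, no rewriting of polynomial size improves on **FT** by more than an additive constant, provided that it is *monotone*. This means that, like **FT**, it uses no subtraction and works for all weights at once. We further show that each unit of max rank saved just below $4w/3$ multiplies the number of tensors by roughly $n^{3/2}$. Table 1 summarizes the trade-off.

| Max rank $r$ | Number of tensors | Source |
|---|---|---|
| $r\ge\lceil 4(w+1)/3\rceil$ | $O_w(n)$ | [1] |
| $5w/4\le r\le 4w/3$ | $n^{2w-3r/2\pm O(\log w)}$ | Theorem 1 |
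| $3\le r<5w/4$ | $n^{\Theta(w)}$ | Theorem 1 |

*Table 1: The worst-case size of monotone networks for formulas with OR and XOR clauses, for fixed incidence treewidth $w\ge20$ and growing length $n$.*

The constant has a short explanation. A contraction whose inputs and output have at most $2^r$ entries performs at most $2^{3r/2}$ multiplications. Joining two tables across $w$ XOR clauses without subtraction takes $2^{2w}$ multiplications, and the two quantities meet at $r=4w/3$. The difficulty is to show that a network cannot avoid such joins, and that the shortfalls at nested joins multiply. We do this with the **Chain** method. The matching construction is the **Sliced Factor-Tree** method (**SFT**).

Section 2 fixes notation. Section 3 defines monotone networks, states the main theorem, and reviews earlier lower bounds. Section 4 builds the hard formulas. We present the **Chain** method in Section 5 and **SFT** in Section 6, and we conclude in Section 7.

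## 2. Preliminaries: Formulas and Trees

Logarithms have base 2. We write $[\,\cdot\,]$ for the indicator of a condition. The notation $O_w$ hides factors that depend only on $w$.

A *formula* is a conjunction of nonempty OR clauses and XOR clauses of literals, with no variable repeated in a clause. It is a *CNF formula* if it has only OR clauses. Its *length* is the number of literal occurrences. Its *incidence graph* joins each clause to the variables it contains.

**Definition 1 (Tree Decomposition).** A *tree decomposition* of a graph assigns a *bag* of vertices to each node of a tree, so that every edge lies in some bag and the bags containing any given vertex form a nonempty subtree. Its *width* is one less than the size of its largest bag. The *incidence treewidth* of a formula is the least width of a tree decomposition of its incidence graph.

In a *rooted binary tree*, each internal vertex $v$ has two children $v0$ and $v1$. Every vertex counts as a descendant of itself. Throughout, $B$ is the complete binary tree with $2^h$ leaves, and $B_v$ is the set of descendants of $v$. Leaves have height 0. Following [1], we say *node* and *arc* in a contraction tree, which distinguishes it from $B$.

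## 3. Monotone Tensor Networks

In this section, we define the networks to which our bounds apply, state the trade-off, and discuss prior work.

### 3.1. Networks and Max Rank

A *tensor* is an array with one entry for each assignment to a finite set of *indices*, each of which has a finite domain. A *tensor network* is a collection of tensors in which each index occurs once (a *free* index) or twice. Its *contraction* is the product of its tensors, summed over all indices that occur twice. Its *size* is the number of tensors.

**Definition 2 (Max Rank).** A *contraction tree* is a rooted binary tree whose leaves are the tensors of a network. Each node computes the contraction of the tensors below it. The *max rank* is the logarithm of the largest number of entries of a tensor computed at any node, including the leaves.

For Boolean indices this agrees with [1]. We say that a network has max rank at most $r$ if one of its contraction trees does.

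We regard the weighted model count as a polynomial in the weights $W(x,0)$ and $W(x,1)$:
$$W(\varphi)=\sum_{\tau\models\varphi}\ \prod_x W(x,\tau(x)).$$
Some such convention is necessary, since for fixed numerical weights the answer is itself a network of size one.

**Definition 3 (Monotone Network).** A *monotone network* for a polynomial $P$ is a tensor network without free indices whose entries are affine forms with nonnegative coefficients and whose contraction is $P$. A monotone network for $\varphi$ is one for $W(\varphi)$.

A monotone network need not resemble the incidence graph, and a weight may occur in any number of its tensors. The networks of **FT** are monotone when variables and clauses are factored in the natural way (see Section 6).

Sums of networks, as produced by index slicing [2], are covered as well. Give every tensor a control bit that, when 0, replaces the tensor by the indicator of the all-zero assignment. Join these bits by copy tensors along the contraction tree. This raises a max rank $r\ge1$ by at most 2 and turns a network of value $g$ into one for the vector $(1,g)$. The values in two such vectors are added by the tensor $[c=c'+c'']$ and multiplied by $[c=c'=c'']$.

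### 3.2. The Trade-off between Size and Max Rank

Let $E(w,r)$ be the infimum of all $d$ such that every formula of length $n$ and incidence treewidth at most $w$ has a monotone network of max rank at most $r$ and size $O_w(n^d)$. Define $E_{\mathrm{CNF}}(w,r)$ in the same way for CNF formulas.

**Theorem 1.** *Let $w\ge20$ and $3\le r\le4w/3$ be integers, and let $\Delta=2w-3r/2$.*

1. *$E(w,r)=\Theta(1+\Delta)$, with absolute implied constants.*
2. *If $r\ge5w/4$, then $\Delta-\log(\Delta+1)-10\le E(w,r)\le\Delta+10$.*

*Moreover, for each constant $0<\gamma<\frac23\log3=1.0566\ldots$, we have $E_{\mathrm{CNF}}(w,\gamma w)=\Omega(w)$ as $w\to\infty$.*

In particular, for any function $f$ and any $d\ge1$, monotone networks of size $f(w)\,n^d$ need max rank $4w/3-O(d)$ in the worst case. We prove Theorem 1 at the end of Section 6.

### 3.3. Earlier Lower Bounds

One line of work bounds tensor networks by the matrix ranks of flattenings. Austrin, Kaski, and Kubjas [4] do this for multilinear maps, and de Colnet and Szeider [5] characterize the least width of tree tensor networks for Boolean functions by a rank measure. Dynamic programming passes only $w+1$ bits across each cut, so such ranks cannot account for a constant above 1. Contraction formulas with repeated variables were studied by Capelli, Durand, and Mengel [6], who characterized their power up to polynomial factors.

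A second line of work concerns monotone computation. We use the classical argument of exchanging parts of two monomial derivations, which goes back to Schnorr [7] and to Jerrum and Snir [8]. Closest to our proof, Komarath, Pandey, and Rahul [9] extract a graph decomposition from the derivation of each monomial. They thereby characterize the monotone circuit and formula size of homomorphism polynomials by treewidth and treedepth. Width hierarchies are known for monotone circuits [10] and monotone algebraic branching programs [11].

A third line of work trades time for space on formulas of small width, with both algorithms [12, 13] and lower bounds for resolution [14]. There the tables of dynamic programming do not fit in memory. In the second part of Theorem 1 they fit easily, and the cost arises from pairwise contraction along a tree. We know of no earlier bound on network size in this range.

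## 4. From Trees of Matrices to Weighted Model Counting

In this section, we construct the hard formulas. They encode a binary tree with a matrix of variables at each vertex and a ternary constraint at each branching.

**Definition 4 (Latin Relation).** A nonempty relation $R\subseteq\Omega^3$ on a finite set $\Omega$ is *Latin* if any two coordinates of a triple in $R$ determine the third, and each coordinate of a uniformly random triple in $R$ is uniform on $\Omega$.

We write $\eta=\log|\Omega|$ and $\kappa=\log|R|$, so that $\kappa\le2\eta$. We use two examples.

- For $R_\oplus$, let $\Omega=\{0,1\}^k$ and require $a_i\oplus b_i\oplus c_i=1$ for all $i$. Then $\eta=k$ and $\kappa=2k$.
- For $R_\vee$, let $3\mid k$, let $\Omega$ consist of the vectors in $\{0,1\}^k$ with exactly $k/3$ ones, and require $a_i\vee b_i\vee c_i=1$ for all $i$. The triples are the ordered partitions of $k$ elements into three equal parts. Thus $|R_\vee|$ is the largest trinomial coefficient, and $\kappa\ge k\log3-2\log(k+1)$.

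**Definition 5 (Tree Polynomial).** A *labeling* assigns a pair $(a_v,b_v)\in\Omega^2$ to each vertex $v$ of $B$ so that, for each internal $v$, the *triple at $v$*, namely $(b_v,a_{v0},a_{v1})$, lies in $R$. The *tree polynomial* is
$$P_{R,h}=\sum_{\text{labelings}}\ \prod_{v\in B}X_{v,a_v,b_v}.$$

No label occurs in two triples. Hence in a uniformly random labeling the triples are independent and uniform on $R$.

**Theorem 2.** *Let $R$ be $R_\oplus$ or $R_\vee$. There is a formula $\varphi$ of length $\Theta_k(2^h)$ and incidence treewidth at most $k+3$ such that $W(\varphi)$ becomes $P_{R,h}$ when some weights are set to 1 and the rest are renamed. For $R_\vee$, it is a CNF formula.*

*Proof.* The idea is to select the entry of each matrix in a long sequence of steps, so that $a_v$ and $b_v$ never need to share a bag.

List $\Omega^2$ as $(\alpha_1,\beta_1),\dots,(\alpha_p,\beta_p)$. For each vertex $v$, introduce variables $y_1,\dots,y_p$ and registers $x^0,\dots,x^p$ of $k+1$ variables each. Call the first $k$ bits of $x^0$ and $x^p$ respectively $a_v$ and $b_v$. Two unit clauses set the last bit of $x^0$ to 0 and the last bit of $x^p$ to 1. For each $l\le p$ and $i\le k+1$, four OR clauses express
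$$y_l\Rightarrow x^{l-1}_i=(\alpha_l,0)_i,\qquad y_l\Rightarrow x^l_i=(\beta_l,1)_i,\qquad \neg y_l\Rightarrow x^{l-1}_i=x^l_i.$$
The last bit changes from 0 to 1 when $y_l$ is true and is unchanged otherwise. Hence exactly one $y_l$ is true. Each choice of $l$ extends to exactly one solution of these clauses, in which $(a_v,b_v)=(\alpha_l,\beta_l)$.

For each internal $v$, add the $k$ clauses defining $R$ on $(b_v,a_{v0},a_{v1})$. Solutions now correspond bijectively to labelings. Setting $W(y_l,1)=X_{v,\alpha_l,\beta_l}$ and all other weights to 1 gives $P_{R,h}$.

It remains to bound the treewidth. For each $v$, form a path of bags by running through $l$, then $i$, then the four clauses for $(l,i)$. Each bag contains one such clause, $y_l$, and the variables $x^l_1,\dots,x^l_i,x^{l-1}_i,\dots,x^{l-1}_{k+1}$, for a total of $k+4$ vertices. At each end of the path, add a bag with the end register and its unit clause.

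For each internal $v$, put the $k$ clauses of $R$ in one bag. From it, grow three paths of bags of size at most $k+1$ that replace these clauses, one at a time, by the corresponding bits of $b_v$, $a_{v0}$, and $a_{v1}$. Attach these paths to the end bags containing those bits. The result is a tree decomposition of width $k+3$. ∎

Setting weights to 1 preserves monotonicity, size, and max rank. It therefore suffices to prove lower bounds for $P_{R,h}$.

## 5. The Chain Method for Bounding Network Size

The **Chain** method examines how a network produces a single monomial, and finds nested contractions that together reveal much of the corresponding labeling. Few labelings can share these contractions, so the network must be large. We state the outcome as follows.

**Theorem 3.** *Let $R$ be Latin, let $h\ge2$, and let $0<q\le\eta/8$. Every monotone network for $P_{R,h}$ of max rank at most $\frac23(\kappa-q)$ has size at least*
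$$\frac{2^{q(h-1)}}{(4e(q+1))^h}.$$

We first prove a statement about trees, and then apply it to contraction trees.

### 5.1. Finding Chains from Placements

Let $T$ be a rooted binary tree in which each internal node $\nu$ has one *heavy* and one *light* child. Let $L(\nu)$ be the subtree rooted at the light child.

**Definition 6 (Placement).** A *placement* is an injection $\lambda$ from the vertices of $B$ to those leaves of $T$ that are light children. For internal $v\in B$:

- $S_v$ is the smallest subtree of $T$ containing $\lambda(v)$, $\lambda(v0)$, and $\lambda(v1)$;
- $m(v)$ is the unique node of degree three in $S_v$;
- $\operatorname{top}(v)$ is the lowest common ancestor of the images of the proper descendants of $v$.

For a leaf $v$, let $S_v=\{\lambda(v)\}$.

For $D\subseteq B$, write $S(D)=\bigcup_{v\in D}S_v$ and $D[\nu]=\{v\in D:\nu\in S_v\}$. The subtrees of a vertex and its child share the image of the child. Thus $S(D)$ is connected whenever $D$ is. In that case, if $S(D)$ meets two components of $T-\nu$, then $D[\nu]\neq\emptyset$.

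**Definition 7 (Chain).** A *stop* is a pair $(\nu,Z)$, with $\nu$ an internal node of $T$ and $Z\subseteq B[\nu]$, of one of two kinds:

- $Z=\{v\}$ and $\nu=m(v)$, in which case its *score* is 1;
- $|Z|\ge2$, in which case its *score* is $2|Z|+2$.

A *chain* is a sequence of stops $(\nu_1,Z_1),(\nu_2,Z_2),\dots$ in which the sets $Z_i$ are pairwise disjoint and $\nu_{i+1}\in L(\nu_i)$. Its score is the sum of the scores of its stops.

Stops of the first kind are the joins performed by dynamic programming. Stops of the second kind arise when the network works on several joins at once.

**Lemma 4.** *Every placement has a chain of score at least $h-1$.*

Two further lemmas locate the first stop. For both, fix an internal vertex $u$ of $B$. Let $\Pi$ consist of the internal nodes on the path that descends from $\operatorname{top}(u)$ through heavy children. This path ends at a leaf outside the image of $\lambda$. So each proper descendant of $u$ is placed in $L(\nu)$ for exactly one $\nu\in\Pi$.

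An internal vertex $z$ is *enclosed at* $\nu\in\Pi$ if all its proper descendants are placed in $L(\nu)$. A leaf $z$ is enclosed at $\nu$ if $\lambda(z)\in L(\nu)$. Every leaf of $B_u$ is enclosed at some node of $\Pi$, while $u$ is not enclosed.

The next lemma adapts the three-branch argument for the pathwidth of trees [15].

**Lemma 5.** *For every proper descendant $y$ of $u$, some $z\in B_y$ is enclosed at a node $\nu\in\Pi$ with $\operatorname{dist}(y,z)\le2|B_y[\nu]|$.*

*Proof.* We use induction on the height of $y$. If $y$ is enclosed, take $z=y$. Assume that it is not.

Suppose a child or grandchild $z$ of $y$ is enclosed at $\nu$. Then $S(B_y)$ meets $L(\nu)$ but is not contained in it. Hence $|B_y[\nu]|\ge1$, which suffices.

Otherwise $y$ has four grandchildren, none of them enclosed. Apply the induction hypothesis to three of them, $y_1,y_2,y_3$, to obtain pairs $(z_i,\nu_i)$. Since $z_i\ne y_i$, we have $\nu_i\in S(B_{y_i})$. Number them so that $\nu_2$ lies between $\nu_1$ and $\nu_3$ on $\Pi$, allowing equality. The connected set $S(B_y\setminus B_{y_2})$ contains $\nu_1$ and $\nu_3$, and so contains $\nu_2$. Thus $|B_y[\nu_2]|\ge|B_{y_2}[\nu_2]|+1$. The distance has grown by 2, so $(z_2,\nu_2)$ works for $y$. ∎

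We can say more when $u$ is tied to the upper end of $\Pi$. An *anchor* for $u$ is a connected set $A\subseteq B\setminus B_u$ that contains the parent of $u$, and for which $S(A)$ contains a node that is not a proper descendant of $\operatorname{top}(u)$.

**Lemma 6.** *If $A$ is an anchor for $u$, then there is a node $\nu\in\Pi$ for which one of the following holds:*

- *(a) $\nu=m(u)$, and a child of $u$ is enclosed at $\nu$.*
- *(b) The set $Z=(A\cup B_u)[\nu]$ has at least two elements, and a proper descendant $z$ of $u$ with $\operatorname{dist}(u,z)\le2|Z|-1$ is enclosed at $\nu$.*

*Proof.* Apply Lemma 5 to $u0$ and $u1$ to obtain $(z_0,\nu_0)$ and $(z_1,\nu_1)$, taking $z_i$ to be the child itself if that child is enclosed. Name the children so that $\nu_1$ is a descendant of $\nu=\nu_0$. Let $K_0=L(\nu)$, let $K_1$ be the subtree at the heavy child of $\nu$, and let $K_2$ be the rest of $T-\nu$. Then $S(A)$ meets $K_2\cup\{\nu\}$, and $S(B_{u1})$ meets $K_0\cup K_1$.

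First, suppose $u0$ is not enclosed. Then $z_0\neq u0$, and so $|B_{u0}[\nu]|\ge1$. The connected set $S(A\cup\{u\}\cup B_{u1})$ also contains $\nu$. Hence $|Z|\ge|B_{u0}[\nu]|+1\ge2$, and
$$\operatorname{dist}(u,z_0)\le2|B_{u0}[\nu]|+1\le2|Z|-1.$$
This is (b).

Next, suppose $u0$ is enclosed at $\nu$. We may assume that $S(B_{u1})\not\subseteq K_0$. Indeed, otherwise $u1$ is also enclosed at $\nu$. Since $u$ is not enclosed, we then have $S(B_{u0})\not\subseteq K_0$ and can exchange the two children.

Put $D_0=B_{u0}$, $D_1=B_{u1}$, and $D_2=A$. Each $S(D_i)$ is connected and meets $K_i\cup\{\nu\}$, so it either contains $\nu$ or lies within $K_i$. These three sets contain $\lambda(u0)$, $\lambda(u1)$, and $\lambda(u)$, respectively.

- If none of them contains $\nu$, the three leaves lie in different components of $T-\nu$. Then $m(u)=\nu$, which is (a).
- If exactly one contains $\nu$, two of the leaves lie in different components. Then $Z$ contains $u$ and a vertex of some $D_i$.
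- If at least two contain $\nu$, then $Z$ meets two of the disjoint sets $D_i$.

In the last two cases $|Z|\ge2$, and (b) holds with $z=u0$. ∎

We now assemble the chain.

*Proof of Lemma 4.* Say that a chain is *under $u$* if all its nodes are descendants of $\operatorname{top}(u)$. We prove two claims for each internal vertex $u$, by induction on its height $g$.

1. There is a chain under $u$ with vertices in $B_u$ and score at least $g-1$.
2. If $A$ is an anchor for $u$, there is a chain under $u$ that either has vertices in $B_u$ and score at least $g$, or has vertices in $A\cup B_u$ and score at least $g+1$.

Claim 1 holds for $g=1$ by taking the empty chain. For $g\ge2$, name the children so that $\operatorname{top}(u1)$ is not a proper descendant of $\operatorname{top}(u0)$. Since $S(B_{u1})$ is connected, it contains $\operatorname{top}(u1)$. Thus $B_{u1}\cup\{u\}$ is an anchor for $u0$, and Claim 2 for $u0$ gives the required chain.

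For Claim 2, apply Lemma 6. In case (a), let $u0$ be the enclosed child. If $g=1$, the stop $(m(u),\{u\})$ suffices. Otherwise $\operatorname{top}(u0)\in L(m(u))$, so $\{u\}$ is an anchor for $u0$, and we apply Claim 2 to $u0$. If the resulting chain has vertices in $B_{u0}$ and score at least $g-1$, prepend $(m(u),\{u\})$. If not, it has vertices in $B_{u0}\cup\{u\}$ and score at least $g$ already. Either way, the first alternative holds for $u$.

In case (b), let $t=\operatorname{dist}(u,z)$. There is a chain with nodes in $L(\nu)$, vertices among the proper descendants of $z$, and score at least $g-t-2$. If $g-t\ge2$, this is Claim 1 for a child of $z$; otherwise the empty chain suffices. Each proper descendant $v$ of $z$ has $S_v\subseteq L(\nu)$, so $v\notin Z$. We may therefore prepend $(\nu,Z)$, and the score becomes at least
$$2|Z|+2+g-t-2\ge g+1.$$
This is the second alternative. The lemma is Claim 1 for the root of $B$. ∎

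### 5.2. Finding Lower Bounds from Chains

Fix a monotone network for $P_{R,h}$ with a contraction tree. A *term* consists of an assignment to all indices, together with a choice of one nonzero summand from the resulting entry of each tensor. Its *monomial* is the product of the chosen variables. Since nothing cancels, the monomials of terms are exactly those of $P_{R,h}$.

For each labeling $\omega$, fix a term with the monomial of $\omega$. Let $\lambda_\omega(v)$ be the tensor that supplies the variable for $v$. Each tensor supplies at most one variable, so $\lambda_\omega$ is injective. An index *crosses* an arc if its two tensors lie on opposite sides of that arc.

**Lemma 7.** *Suppose the terms of $\omega$ and $\omega'$ agree on all indices crossing an arc. If this arc separates one of $\lambda_\omega(v),\lambda_\omega(v0),\lambda_\omega(v1)$ from the other two, then $\omega$ and $\omega'$ agree on the corresponding coordinate of the triple at $v$.*

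*Proof.* Use the term of $\omega$ on the side with two of these leaves, and the term of $\omega'$ on the other side. This is again a term, so its monomial belongs to a labeling. That labeling takes two coordinates of its triple at $v$ from $\omega$. The variable for the remaining vertex must be supplied on the other side, so the third coordinate comes from $\omega'$. Since $R$ is Latin, it equals the third coordinate in $\omega$. ∎

*Proof of Theorem 3.* Let $s$ be the size of the network and let $r=\frac23(\kappa-q)$. We may assume $\log s\le qh$. The proof has four parts: we attach a chain to each labeling, measure what each stop reveals, bound the labelings that stop at the same places, and count the choices of places.

**Part 1: Assigning chains.** At each internal node of the contraction tree, declare a child with the fewest leaves to be light. Then replace each tensor by a node with two children: the tensor, which is light, and the scalar 1, which is heavy. Call the result $T$. The max rank is unchanged, and each $\lambda_\omega$ is a placement. Each original tensor lies in $L(\nu)$ for at most $\ell=\lfloor\log s\rfloor+1\le(q+1)h$ nodes $\nu$.

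By Lemma 4, choose for each $\omega$ a chain of score at least $h-1$. Every stop has score at least 1, so after truncation we may assume that there are at most $h$ stops.

**Part 2: Measuring a stop.** The indices crossing an arc have at most $2^r$ assignments. Each index that crosses an arc at a node $\nu$ crosses exactly two of the at most three arcs at $\nu$. Together, these indices therefore have at most $2^{3r/2}$ assignments. Accordingly, an arc has *price* $r$ and a node has *price* $3r/2$.

We give each stop $(\nu,Z)$ in the chain of $\omega$ a *place*, which is $\nu$ or an arc at $\nu$. By Lemma 7, a labeling whose term agrees with that of $\omega$ on the indices at this place must agree with $\omega$ on certain coordinates. The stop *fixes $f$ bits* if a uniformly random labeling has these coordinates with probability $2^{-f}$.

- If $Z=\{v\}$, the place is $\nu=m(v)$. The whole triple at $v$ is fixed, which is $\kappa$ bits. We have $\kappa-3r/2=q$.
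- If $Z=\{v,v'\}$, then $S_v$ and $S_{v'}$ each contain at least two arcs at $\nu$, so they share one. The place is this arc. One coordinate of each of the two triples is fixed, which is $2\eta$ bits. Since $\kappa\le2\eta$ and $\eta\ge8q$,
$$2\eta-r\ge\tfrac23(\eta+q)\ge6q.$$
- If $|Z|=N\ge3$, the place is $\nu$. One coordinate of each of $N$ triples is fixed, which is $N\eta$ bits. Here
$$N\eta-3r/2\ge(N-2)\eta+q\ge(8N-15)q\ge(2N+2)q.$$

In each case, the number of bits fixed exceeds the price by at least $q$ times the score.

**Part 3: Bounding the labelings with one plan.** The *plan* of $\omega$ is the sequence of places of its stops. Fix a plan, and let $p$ be its total price. Group the labelings with this plan by the values that their terms give to the indices at its places. There are at most $2^p$ groups.

Choose one labeling in a group. All members of the group agree with it on the coordinates fixed by its chain. The sets $Z_i$ are disjoint and distinct triples are independent, so the group has probability at most $2^{-p-q(h-1)}$. Summing over groups, a uniformly random labeling has the given plan with probability at most $2^{-q(h-1)}$.

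**Part 4: Counting the plans.** Given a chain, choose an original tensor in the light subtree of its last node. This tensor lies in $L(\nu)$ for every node $\nu$ of the chain. Each node offers at most four places, so the number of plans is at most
$$s\,4^h\sum_{j\le h}\binom{\ell}{j}\le s\,4^h(q+1)^h\Bigl(1+\frac1{q+1}\Bigr)^{\ell}\le s\,(4e(q+1))^h.$$
Every labeling has a plan, so by Part 3 this quantity is at least $2^{q(h-1)}$. ∎

Since $\log(4e)<4$, Theorems 2 and 3 combine as follows.

**Corollary 8.** *Let $R$ be $R_\oplus$ or $R_\vee$ with $k\le w-3$, and let $0<q\le\min\{\kappa-3r/2,\ \eta/8\}$. Then $E(w,r)\ge q-\log(q+1)-4$. For $R_\vee$, the same bound holds for $E_{\mathrm{CNF}}(w,r)$.*

The proof uses only the set of monomials of the contraction. It therefore also applies to networks with nonnegative affine entries that approximate $W(\varphi)$, for all positive weights, within a factor independent of the weights. Indeed, substituting powers of a growing parameter for the weights shows that the two polynomials have the same Newton polytope. The vertices of this polytope are 0/1 vectors and it has no other lattice points, so the polynomials have the same monomials.

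## 6. The Sliced Factor-Tree Method for Reducing Max Rank

At each join, **FT** spreads the small tensors evenly over the three incident arcs. **SFT** lightens the join by fixing some bits on the arc to the smaller subtree, and it uses a separate copy of that subtree for each value of these bits. The distribution over three arcs is taken from [1], and fixing bits is a local form of index slicing [2]. The point of the construction is that the larger subtree is never copied.

**Theorem 9.** *Let $\varphi$ have length $n\ge2$ and incidence treewidth at most $w$. For every integer $r$ with $w+5\le r\le4w/3$, there is a monotone network for $\varphi$ of max rank at most $r$ and size $O(w\,n^{2w-3r/2+10})$. There is also one of max rank at most 3 and size $n^{O(w)}$.*

*Proof.* Let $k=w+1$. We factor the formula, build a network for each join, bound its max rank, and bound its size. A final part treats max rank 3.

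**Part 1: Factoring the formula.** This part follows [1]. Take a tree decomposition of width at most $w$, and attach a leaf for each literal occurrence to a bag containing its variable and its clause. Split nodes of high degree, prune the other leaves, suppress nodes of degree two, and subdivide an arc to create a root. We obtain a rooted binary tree $H$ with $n$ leaves.

For each variable or clause $v$, let $H_v$ be the smallest subtree containing its occurrences. Each node of $H$ lies in at most $k$ of these subtrees. Coloring greedily from the root, give them colors $1,\dots,k$ so that intersecting subtrees have different colors.

Each arc carries one bit per color. On an arc of $H_v$, the bit with the color of $v$ is the value of $v$ if $v$ is a variable. If $v$ is a clause, it is the OR or XOR of the literals of $v$ below the arc. All other bits are 0, as are the output bits of the root. At the top node of $H_v$, we apply the weight of the variable or check that the clause holds.

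Summing over all values below a node $u$ gives a vector $f_u$ indexed by $\{0,1\}^k$, with $f_{\mathrm{root}}(0)=W(\varphi)$. At a leaf, $f_u$ is a tensor on two bits times the indicator that the other bits are 0. At an internal node the colors act separately, so
$$f_u(z)=\sum_{x,y}f_{u0}(x)\,f_{u1}(y)\prod_{i=1}^kJ_{u,i}(x_i,y_i,z_i).$$
All these small tensors have nonnegative affine entries.

**Part 2: Building a join.** Let $r_0=r-4\ge k$ and $j=\lceil2k-3r_0/2\rceil$, so that $0\le j\le k$. Since $3(r_0-k)+j\ge k-j$, we can partition $\{j+1,\dots,k\}$ into sets $I_1,I_2,I_3$ with
$$|I_1|\le r_0-k+j,\qquad |I_2|\le r_0-k,\qquad |I_3|\le r_0-k.$$

For each $u$, we build a network $N_u$ whose free indices are a control bit $c$ and $k$ data bits $z$. It contracts to $f_u(z)$ when $c=1$ and to $[z=0]$ when $c=0$. For a leaf, one tensor on three bits and $k-2$ tensors on one bit suffice.

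Let $u$ be internal, and let $u0$ have at least as many leaves as $u1$. We maintain an *accumulator* with $k$ data bits and a *phase* index with values off, waiting, and done. It starts as $N_{u0}$, together with a tensor that turns $c=0$ into off and $c=1$ into waiting.

We then perform one round for each $\sigma\in\{0,1\}^j$. A round uses a fresh copy of $N_{u1}$, with free indices $c$ and $y$. It replaces the data bits $x$ of the accumulator by $z$, using the following tensors.

| Tensor | Value if $c=1$ | Value if $c=0$ |
|---|---|---|
| Test, for $i\le j$ | $[y_i=\sigma_i]$ | $1$ |
| Join, for $i>j$ | $J_{u,i}(x_i,y_i,z_i)$ | $[z_i=x_i]$ |
| Update, for $i\le j$ | $J_{u,i}(x_i,\sigma_i,z_i)$ | $[z_i=x_i]$ |
| Phase | [phase goes from waiting to done] | [phase is unchanged] |

The control bit is passed along these tensors in order: the tests, the joins for $I_1$, $I_2$, and $I_3$, the updates, and the phase tensor. Each tensor except the last has an incoming and an outgoing control index, and it vanishes unless they agree. Thus no index occurs more than twice.

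After all rounds, a final tensor turns off into $c=0$, turns done into $c=1$, and rejects waiting. If the phase starts as off, every round has $c=0$ and the result is $[z=0]$. If it starts as waiting, exactly one round has $c=1$, and round $\sigma$ contributes the part of $f_u(z)$ in which $y$ begins with $\sigma$. Hence $N_u$ is correct. Fixing $c=1$ and $z=0$ at the root with $k+1$ vectors yields $W(\varphi)$.

**Part 3: Bounding the max rank.** In each round, contract the copy of $N_{u1}$ recursively, and let it absorb the tests and then the joins for $I_1$. It never has more than $\max\{k,\ k-j+|I_1|\}\le r_0$ free data bits. Separately, let the accumulator absorb the joins for $I_2$, which leaves $k+|I_2|\le r_0$ free data bits.

Contract these two results, which leaves $k+|I_3|\le r_0$ free data bits. Then absorb the remaining tensors in order, none of which increases this number. At all times, at most two control bits and one phase index are also free. The max rank is therefore at most $r_0+4=r$.

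**Part 4: Bounding the size.** Let $s_u$ be the size of $N_u$ plus $2k+3$, and let $n_u$ be the number of leaves below $u$. Each round adds at most $2k+1$ tensors to its copy of $N_{u1}$, so
$$s_u\le s_{u0}+2^js_{u1}.$$
For $n_{u0}\ge n_{u1}$, the binomial theorem gives $n_u^{j+1}\ge n_{u0}^{j+1}+2^jn_{u1}^{j+1}$. By induction, $s_u\le(3k+2)\,n_u^{j+1}$. Finally, $j+1\le2w-3r/2+10$.

**Part 5: Reaching max rank 3.** Here we use recursive conditioning [12]. Choose an arc of $H$ that leaves at most three quarters of the nodes on each side, sum over its $2^k$ values, and recurse on both sides. This gives an arithmetic formula of size $n^{O(w)}$ without subtraction. Represent the value $g$ of each gate by the vector $(1,g)$, and use the tensors for addition and multiplication from Section 3.1. The resulting network has max rank at most 3. ∎

We can now combine the two methods.

*Proof of Theorem 1.* Use $R_\oplus$ with $k=w-3$, and let $q=\min\{\Delta-6,\ (w-3)/8\}$. Whenever $q>0$, Corollary 8 gives $E(w,r)\ge q-\log(q+1)-4$.

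If $r\ge5w/4$, then $\Delta\le w/8$ and so $q=\Delta-6$. This gives the lower bound of the second part, which is trivial when $\Delta\le6$. Since $5w/4\ge w+5$, Theorem 9 gives the upper bound.

For the first part, $q\ge\Delta/16-6$ because $0\le\Delta\le2w$. Also $E(w,r)\ge1$: the count for $n$ unit clauses on distinct variables has degree $n$, and each tensor contributes degree at most 1. Together these give $E(w,r)=\Omega(1+\Delta)$. For $r\ge5w/4$, the upper bound is already proved. For smaller $r$ we have $\Delta>w/8$, and Theorem 9 gives $E(w,r)=O(w)=O(\Delta)$.

For CNF formulas, use $R_\vee$ with $k=3\lfloor(w-3)/3\rfloor$. Then $\kappa\ge w\log3-O(\log w)$ and $\eta\ge\kappa/2$. Corollary 8 applies with $q=\min\{\kappa-3\gamma w/2,\ \kappa/16\}=\Omega(w)$. ∎

## 7. Conclusions and Future Work

We showed that $4w/3$ is, up to an additive constant, the best max rank that monotone networks of size $f(w)\,n^{O(1)}$ can guarantee for formulas with OR and XOR clauses. For $5w/4\le r\le4w/3$, the **Chain** method and **SFT** determine the exponent of the size up to an additive $O(\log w)$.

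These results have three limits. They do not cover networks with negative entries, for which Lemma 7 fails. They do not bound the memory of algorithms that reuse an intermediate tensor or share an index among three tensors. They are also asymptotic in $n$, since the hard formulas have length at least exponential in $w$.

Two questions follow from our analysis. The first is whether the exponent $2w-3r/2$ remains optimal for $w+5\le r<5w/4$, where our bounds agree only up to a constant factor. The second is the location of the monotone threshold for CNF formulas, which our bounds place between $(\frac23\log3-o(1))\,w$ and $\lceil4(w+1)/3\rceil$.
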